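# Optimal Error-Tolerance of Approximate Dynamic Programming under Trajectory Coverage: Softmax, Stationarity, and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much error approximate dynamic programming can tolerate when errors are small only on average over the data of a known behavior policy. An algorithm sees the environment through approximate backups, whose number does not depend on the number of states. It must come within $\delta$ of every policy whose trajectories are at most $C$ times as likely as under the behavior policy. For $C\ge2$, small $\delta$, and a long enough horizon $\omega$, the largest error $\varepsilon$ tolerated by an algorithm that returns a stationary policy satisfies

$$\log(1/\varepsilon)=\Theta\big(\log\omega+\log(1/\delta)\log^2(C/\delta)\big).$$

Hence no choice of operator gives stationary policies a polynomial rate. The optimum is attained by a new adaptive variant of conservative value iteration. Conservative value iteration itself needs $\log(1/\varepsilon)=\Omega(1/\delta)$ on long horizons, however its softmax and gap-increasing parameters are tuned. In contrast, a policy that remembers the time and one real number tolerates $\varepsilon=\Theta(\delta/(\omega\sqrt C))$, which is optimal.

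## 1 INTRODUCTION

Value-based reinforcement learning (RL) replaces each backup of dynamic programming (DP) with a regression. Error propagation analysis describes how the regression errors affect the final policy (Munos (2007); Farahmand et al. (2010)). Kozuno et al. (2019) used it to compare operators. Their conservative value iteration (CVI) combines a softmax of inverse temperature $\beta$ with a gap-increasing coefficient $\alpha$. It contains value iteration (VI), soft VI, advantage learning (AL), and dynamic policy programming as special cases.

Regression controls errors only under the data distribution. Bounds of this kind therefore contain concentrability coefficients, which compare the data with the distributions of all policies the algorithm might produce. These coefficients can be exponential in the horizon. Kozuno et al. (2019) end their analysis by suggesting that the stochastic policies of CVI should reduce them, an effect that their bounds do not show.

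This leaves two questions. *(i) How much error can any DP algorithm tolerate when the data cover only the policy it is compared with? (ii) Do softmax and gap-increasing operators reach this limit?*

We answer both when the data come from a known behavior policy, coverage is measured by trajectory likelihood ratios, and the number of backups is independent of the number of states. The lower bounds below assume a long enough horizon.

1. (Theorem 1) With errors of size $\varepsilon$, CVI can lose $\Omega(1/\log(1/\varepsilon))$ for all $\alpha$, $\beta$, and stopping iterations at once.
2. (Theorem 2) An adaptive variant of CVI returns a stationary policy with a much smaller loss.
3. (Theorem 3) No algorithm that returns a stationary policy improves on this variant, except for constants in the exponent.
4. (Theorem 4) A policy that remembers the time and its running likelihood ratio has a loss linear in $\varepsilon$, and this is optimal.

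| Algorithms | Worst-case loss |
|---|---|
| Max operator (VI, AL) | $\Omega(1)$ |
| CVI with any $\alpha,\beta$ | $\Omega(1/\log(1/\varepsilon))$ |
| Best with a stationary output | $\exp(-\Theta(\log^{1/3}(1/\varepsilon)))$ |
| Best with an unrestricted output | $\Theta(\omega\varepsilon)$ |

Table 1: Normalized loss against policies of likelihood ratio at most 2, as $\varepsilon\to0$, for horizons $6\log_2(2/\varepsilon)\le\omega\le\varepsilon^{-1/2}$.

For $l_\infty$ errors, non-stationary policies improve on VI by one factor of the horizon (Scherrer and Lesner (2012)), and regularization recovers that factor for stationary policies (Vieillard et al. (2020)). Table 1 shows that under distribution shift, the cost of stationarity is super-polynomial and cannot be removed by a better operator.

## 2 REINFORCEMENT LEARNING

We consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with $|r|\le1$, initial state distribution $\rho$, and horizon $\omega:=1/(1-\gamma)$. A policy may depend on the whole history. It is *stationary* if its action distribution depends only on the current state. The normalized return is

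$$J(\pi):=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^tr(S_t,A_t)\in[-1,1].$$

We write $(Pf)(s,a):=\sum_{s'}P(s'|s,a)f(s')$, $(\pi Q)(s):=\sum_a\pi(a|s)Q(s,a)$, and $\rho f:=\sum_s\rho(s)f(s)$.

### 2.1 Dynamic Programming

Let $(m_\beta Q)(s):=\beta^{-1}\log\big(|\mathcal A|^{-1}\sum_ae^{\beta Q(s,a)}\big)$, and let $m_\infty$ be the max. CVI with $\alpha\in[0,1]$ and error functions $\varepsilon_k$ starts from $\Psi_0=0$ and iterates

$$\Psi_{k+1}=r+\gamma Pm_\beta\Psi_k+\alpha(\Psi_k-m_\beta\Psi_k)+\varepsilon_k,\qquad \pi_k\propto e^{\beta\Psi_k}.\tag{1}$$

### 2.2 Approximate Dynamic Programming

Data come from a stationary behavior policy $b$ with $b(a|s)\ge b_{\min}>0$. Their distribution is

$$\nu(s,a):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^b(S_t=s,A_t=a),$$

and we put $\|e\|:=(\mathbb E_\nu e^2)^{1/2}$.

An *approximate DP (ADP) algorithm* knows $\mathcal S,\mathcal A,\gamma,\rho$, and $b$. At *error level* $\varepsilon$, it has the following access to the MDP.

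- It receives a function $\hat r$ with $\|\hat r-r\|\le\varepsilon$.
- For any $f:\mathcal S\to[-1,1]$, it may request a backup $\hat Pf$ with $\|\hat Pf-Pf\|\le\varepsilon$.

These functions take values in $[-1,1]$, and the errors are otherwise arbitrary. The algorithm may be adaptive and randomized, with unlimited computation and storage. Its number of backups may be arbitrarily large, but must be bounded independently of $|\mathcal S|$. By rescaling, a function with values in $[1,Z]$ has a backup with values in $[1,Z]$ and error at most $Z\varepsilon$.

This model contains (1) with any operator in place of $m_\beta$, as well as policy iteration and actor-critic schemes built from backups. It excludes methods that estimate the density $\nu$ or search a function class for a pessimistic value.

### 2.3 Trajectory Coverage

The likelihood ratio of a policy $\pi$ is

$$W_0:=1,\qquad W_{t+1}:=W_t\,\frac{\pi(A_t\mid S_0,A_0,\dots,S_t)}{b(A_t|S_t)}.$$

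We call $\pi$ *$C$-covered* if $W_t\le C$ for all $t$, almost surely under $b$. Let $J_C$ be the supremum of $J$ over $C$-covered policies. The *loss* of an output $\hat\pi$ is $J_C-J(\hat\pi)$. The algorithm is given $C$. Nothing is assumed about the coverage of other policies, including $\hat\pi$.

**Remark 1.** A second-moment condition reduces to this one. Suppose that $(1-\gamma)\sum_t\gamma^t\mathbb E^bW_t^2\le C_2$, and switch from $\pi$ to $b$ at the first time $\tau$ with $W_\tau>C_2/\delta$. The new policy is $C_2/(\delta b_{\min})$-covered. Since $W_t$ is a submartingale under $\pi$, we have $\mathbb E^\pi[\gamma^\tau W_\tau]\le C_2$. Thus $\mathbb E^\pi\gamma^\tau\le\delta$, and the return changes by at most $2\delta$.

Throughout, $L:=1+\log(C/\delta)$.

## 3 ADAPTIVE CVI

### 3.1 Derivation of Adaptive CVI

Errors can be large on histories where the learned policy has a very large likelihood ratio. We therefore track a small moment of this ratio. For a stationary $\pi$ and an independent geometric time $T\ge1$ of mean $\omega$, the function $z(s)=\mathbb E^\pi[W_T^\eta\mid S_0=s]$ satisfies

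$$z=\pi\big[(\pi/b)^\eta(1-\gamma+\gamma Pz)\big],$$

so it can be estimated by backups.

*Adaptive CVI* uses $\eta:=1/(128L^2)$ and $Z:=4/\delta$. It starts from $\Psi_0=0$, $V_0=-1$, and $z_0=1$. For $k=0,\dots,K-1$, it computes

$$\begin{aligned}
\pi_k&\propto b\,e^{\beta\Psi_k}, & Q_k&=(1-\gamma)\hat r+\gamma\hat PV_k,\\
Y_k&=1-\gamma+\gamma\hat Pz_k, & U_k&=(\pi_k/b)^\eta\,Y_k,\\
V_{k+1}&=\pi_kQ_k, & z_{k+1}&=\min\{Z,\pi_kU_k\},
\end{aligned}$$

$$\Psi_{k+1}=\Psi_k+Q_k-\frac\delta2\,(U_k+\pi_kU_k)^2.\tag{2}$$

It returns the policy $\pi_k$, $k<K$, with the largest *certificate* $c_k:=\rho(V_k-\delta z_k^2)$. Jensen's inequality gives $\pi_k(\pi_k/b)^\eta\ge1$. Hence $V_k,Q_k\in[-1,1]$ and $z_k,Y_k\in[1,Z]$.

The choice of $\eta$ has the following reason. The ideal penalty would depend on the ratio already accumulated on arrival at a state, which a stationary policy does not know. For a comparator with $W_t\in[\delta,C]$, the factor $W_t^{2\eta}$ equals $1+O(\eta L)$, and (2) treats it as 1. The penalty has curvature of order $\eta$, which absorbs this discrepancy when $(\eta L)^2\lesssim\eta$. Lemma 7 makes this precise.

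### 3.2 Connection to Other Algorithms

Without its last term, (2) is a mirror descent form of VI (Geist et al. (2019)). To interpret that term, take $b$ uniform, so that $U_k=e^{\eta\beta(\Psi_k-m_\beta\Psi_k)}Y_k$, and linearize around $U_k=Y_k=z$. Up to a function of the state, the term becomes

$$-2\delta\eta\beta z^2\,(\Psi_k-m_\beta\Psi_k)-2\delta z\,Y_k.$$

Kozuno et al. (2019) interpret $1-\alpha$ as a forgetting rate. The first part above is such a rate, now depending on the state: it is large where the policy is expected to deviate much from $b$ later. The second part discourages moving to those states. The proofs do not use this linearization.

## 4 THEORETICAL ANALYSIS

All proofs are in the Appendix.

### 4.1 Constant $\alpha$ and $\beta$ Give at Best a Logarithmic Rate

**Theorem 1.** *Let $\varepsilon\in(0,1)$, $n:=\lceil2\log_2(2/\varepsilon)\rceil$, $\omega\ge2n$, and $C\ge2$. There is a two-action MDP with uniform $b$, and one error function $\varepsilon_k=\hat r-r$ of norm at most $\varepsilon$, with the following property. For every $\alpha\in[0,1]$, $\beta\in(0,\infty)$, and $K$, the policy $\pi_K$ of CVI has loss at least $1/(32n)$. For $\beta=\infty$ and $K>n$, its loss is at least $1/4$.*

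The same MDP defeats all parameter values. A temperature low enough to notice a small true gain also follows a long, rarely observed path to a false one.

### 4.2 Adaptive CVI Tolerates Quasi-Polynomially Small Errors

**Theorem 2.** *Let $C\ge1$ and $\delta\in(0,1/2]$. Run adaptive CVI with*

$$R:=\frac{33}{\delta\,b_{\min}^{2\eta}},\qquad\beta:=\frac{\delta}{2\omega^2R^2},\qquad K\ge\frac{2\omega\,(2+\log(1/b_{\min}))}{\beta\delta}.$$

*If $\varepsilon\le\omega^{-3/2}(\delta/2)^{70L^2}$, then on every MDP and for all errors of level $\varepsilon$, the returned stationary policy has loss at most $8\delta$.*

The tolerated error does not depend on the number of states or actions. Each iteration uses two backups, and $O(\omega^3\delta^{-4})$ iterations suffice for fixed $b_{\min}$.

### 4.3 No Operator Does Better with a Stationary Policy

**Theorem 3.** *There are universal constants $c,\delta_0>0$ with the following property. Suppose that*

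$$C\ge2,\qquad\delta\le\min\{\delta_0,L^{-4}\},\qquad\omega\ge L^2,\tag{3}$$

*and $\varepsilon\ge\delta^{cL^2}$. For every ADP algorithm that returns a stationary policy, there are a two-action MDP with uniform $b$ and errors of level $\varepsilon$ for which the expected loss exceeds $\delta$. This remains true if the algorithm also observes transitions generated by $b$, in a number bounded independently of $|\mathcal S|$.*

The covered policy that the algorithm fails to match is itself stationary. The errors come from a state aggregation that ignores one component of the state.

The factor $L^2$ is the commute time of a random walk. The comparator walks down a corridor of length $n\asymp L$, collects one prize, and walks back, paying a small toll at every step. A policy that cannot tell whether it is going or returning needs order $n^2$ steps per round trip. To pay for them, it must collect order $n$ prizes per trip, and each prize costs order $n$ in log-likelihood ratio. The number of prizes has a geometric tail, which gives the factor $\log(1/\delta)$.

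### 4.4 Memory Restores a Linear Rate

**Theorem 4.** *(a) For $C\ge1$ and $\delta\in(0,1)$, an ADP algorithm with $O(C\omega^2/\delta^2)$ backups has expected loss at most $4\omega\sqrt C\,\varepsilon+\delta$. Its policy depends only on $(t,S_t,W_t)$.*

*(b) If $C\ge2$ and $\omega\ge2+2\log_2C$, every ADP algorithm has worst-case expected loss at least $\min\{1,\omega\sqrt C\,\varepsilon\}/16$.*

Let $\varepsilon_{\rm all}$ be the supremum of the error levels at which some ADP algorithm has worst-case expected loss at most $\delta$. Define $\varepsilon_{\rm stat}$ in the same way for algorithms that return a stationary policy.

**Corollary 5.** *Under (3), with universal constants,*

$$\log\frac1{\varepsilon_{\rm stat}}=\Theta\Big(\log\omega+\log\frac1\delta\,\log^2\frac C\delta\Big),\qquad\varepsilon_{\rm all}=\Theta\Big(\frac{\delta}{\omega\sqrt C}\Big).$$

The second formula is Theorem 4. The first follows from Theorem 2 applied with $\delta/8$, Theorem 3, and $\varepsilon_{\rm stat}\le\varepsilon_{\rm all}\le1/\omega$. Solving for $\delta$ at $C=2$ gives the last two rows of Table 1.

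Finally, trajectory coverage cannot be weakened to coverage of state-action frequencies in Theorem 2.

**Proposition 6.** *Let $n\ge1$, $\omega\ge2n+4$, and $\varepsilon=3\cdot2^{-n/2}$. For every ADP algorithm that returns a stationary policy, there are an MDP and errors of level $\varepsilon$ such that an optimal policy $\pi^*$ has discounted state-action distribution at most $8n\,\nu$, yet $\mathbb E J(\hat\pi)\le J(\pi^*)-1/5$.*

## 5 Related Research

The closest analyses of regularized DP are those of Kozuno et al. (2019), Vieillard et al. (2020), and Kozuno et al. (2022). Their guarantees use uniform error control, a generative model, or concentrability of the policies produced. Jiang and Xie (2025) survey such coverage conditions. We borrow from Kozuno et al. (2019) the idea of replacing a slowly changing policy sequence by its last member. Running exponential weights at each state is due to Even-Dar et al. (2009).

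Pessimistic algorithms compete with any covered policy at a polynomial rate by optimizing over a function class (Xie et al. (2021)). Theorem 3 shows that backups alone cannot reproduce this with a stationary output. Liu (2026) and Hao et al. (2026) study the offline sample complexity of the KL-regularized objective, whereas our objective is unregularized.

In contextual bandits, Huang et al. (2025) showed that KL regularization is too weak for single-policy guarantees and that $\chi^2$ regularization repairs it. Theorem 1 is a sequential counterpart of their negative result. Theorem 3 shows that, in our model, no state-wise regularizer gives a similar repair.

Liu et al. (2023) augment the state with a budget of deviations from the behavior policy. The recursion behind Theorem 4(a) uses a likelihood ratio as the budget, as Chow et al. (2015) do for perturbations of the transitions. Our addition is to back up its slopes, which gives the optimal error bound.

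Memory is known to help under state aliasing (Singh et al. (1994)) and in offline RL (Ghosh et al. (2022)). It also turns diffusive walks into directed ones (Diaconis et al. (2000)). Hiding a latent variable behind many state labels follows Foster et al. (2022) and Jia et al. (2024). To our knowledge, the rate in Corollary 5, the update (2), and the corridor construction are new.

## 6 Conclusion

We characterized the error-tolerance of backup-based algorithms under trajectory coverage, for small losses and long horizons. Constant softmax and gap-increasing parameters are far from optimal. An adaptive form of CVI is optimal among algorithms with a stationary output, up to constants in the exponent, and a polynomial rate requires leaving the class of stationary policies.

Our constants are large, so the results describe rates rather than practical parameter choices. We do not know the optimal rate for policies that depend on the time but have no other memory.

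## APPENDIX

All examples have two actions and uniform $b$. The states *win*, *lose*, and *quit* are absorbing, with rewards $1$, $-1$, and $0$. Other rewards are zero unless stated.

### A Proof of Theorem 1

The initial state is one of the following two, with equal probability.

- The entrance of a *lock*: $n$ correct actions lead to *lose*, and any wrong action leads to *quit*.
- A *fork*: one action leads to *quit*. The other leads, in $n$ steps and regardless of later actions, to an absorbing state of reward $1/(2n)$.

Let $\hat r=r$, except that $\hat r=+1$ at *lose*. Then $\|\hat r-r\|\le2\cdot2^{-n/2}\le\varepsilon$. The policy that quits the lock at once, takes the good branch of the fork, and otherwise follows $b$ is 2-covered and optimal.

Put $a_k:=\sum_{i<k}\alpha^i$, $h_{-1}=h_0=0$, and $h_{k+1}:=a_{k+1}\hat r+\gamma Pm_\beta h_k$. Induction in (1) gives $\Psi_k=h_k-\alpha m_\beta h_{k-1}$. Hence $\pi_K\propto e^{\beta h_K}$.

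Let $u_k:=0$ for $k\le0$ and $u_k:=a_k+\gamma u_{k-1}$ otherwise. This sequence is non-decreasing, so $x_i:=\gamma^iu_{K-i}$ is non-increasing in $i$. At absorbing states, $h_k=u_k\hat r$. Actions leading to *quit* have $h_K=0$, and the good action at the fork has $h_K=x_n/(2n)$. Since $m_\beta\ge m_\infty-\beta^{-1}\log2$, the correct action at distance $i$ from the end of the lock has $h_K\ge x_i-i/\beta\ge x_n-n/\beta$.

Note that $\gamma^n\ge1/2$. If $\beta x_n\le2n$, the policy quits at the fork with probability at least $1/(1+e)>1/4$, and its loss is at least $\gamma^n/(16n)$. If $\beta x_n>2n$, it completes the lock with probability at least $1-ne^{-n}\ge1/2$, and its loss is at least $\gamma^n/4$. If $\beta=\infty$ and $K>n$, then $x_n>0$, the lock is always completed, and the loss is at least $\gamma^n/2$. ∎

### B Proof of Theorem 2

Put $\theta:=2\eta=1/(64L^2)$ and $M:=(2/\delta)^{1/\eta}\ge C$. Since $6L^2\ge17$, the assumption on $\varepsilon$ implies

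$$\omega^{3/2}\sqrt M\,\varepsilon\le(\delta/2)^{17}.\tag{4}$$

Let $Q_k^\circ$ and $Y_k^\circ$ denote $Q_k$ and $Y_k$ with $\hat r,\hat P$ replaced by $r,P$. Then $\|Q_k-Q_k^\circ\|\le\varepsilon$ and $\|Y_k-Y_k^\circ\|\le Z\varepsilon$. Write

$$T_k:=\tfrac12(U_k+\pi_kU_k)^2,\qquad G_k:=Q_k-\delta T_k.$$

Since $U_k\le Zb_{\min}^{-\eta}$, the values of $G_k$ lie in an interval of length $R$.

We first prove a one-step inequality. Its right-hand side does not involve $\kappa$, which will stand for the unknown past.

**Lemma 7.** *Let $0<\theta\le1/64$, and let $\kappa$ be such that $d:=(1+\theta)\kappa-1$ satisfies $|d|\le\sqrt\theta/6$. Let $p>0$ and $q$ be probability vectors, $u>0$ a vector, and $\bar u:=\sum_ap_au_a$. Then*

$$\kappa\Big[\sum_aq_a(q_a/p_a)^\theta u_a^2-\bar u^2\Big]\ge\frac12\sum_a(q_a-p_a)(u_a+\bar u)^2.$$

*Proof.* By homogeneity, assume $\bar u=1$. Put $\xi:=q/p$, $x:=\xi-1$, $v:=u-1$, and $B:=\xi^{1+\theta}-1-(1+\theta)x$. Then $\mathbb E_px=\mathbb E_pv=0$ and $\kappa\xi^{1+\theta}=\kappa B+\kappa+(1+d)x$. The left side minus the right side therefore equals

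$$\mathbb E_p\big[\kappa Bu^2+\big(\kappa+(\tfrac12+d)x\big)v^2+2dxv\big].\tag{5}$$

We show that the integrand is non-negative. Since $|d|\le1/48$ and $\kappa\ge0.96$, the coefficient of $v^2$ is at least $(1+\xi)/3$. Moreover,

$$B\ge\theta(\xi\log\xi-x)\ge\theta(\sqrt\xi-1)^2\ge\frac{\theta x^2}{2(1+\xi)}.$$

If $v<-1/2$, then $|2dxv|\le4|d|(1+\xi)v^2$, which the second term of (5) covers. If $v\ge-1/2$, then $u^2\ge1/4$ and

$$|2dxv|\le\frac{(1+\xi)v^2}3+\frac{3d^2x^2}{1+\xi}.$$

The last term is at most $\kappa Bu^2$, because $3d^2\le\theta/12\le\kappa\theta/8$. ∎

**Lemma 8.** $\max_{k<K}c_k\ge J_C-5\delta$.

*Proof.* Take any $C$-covered policy and mix its trajectory law with that of $b$, using weights $1-\delta$ and $\delta$. The result is a history-dependent policy $\pi$ with $W_t\in[\delta,C]$, whose return is smaller by at most $2\delta$.

Put $\kappa_t:=W_t^\theta$. Then $|\log((1+\theta)\kappa_t)|\le\theta L=1/(64L)$. Hence $\kappa_t\le2$ and $|(1+\theta)\kappa_t-1|\le1/(48L)=\sqrt\theta/6$, as Lemma 7 requires.

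Write $D[X]:=\sum_t\gamma^t\mathbb E^\pi X_t$, where functions are evaluated at $(S_t,A_t)$. Since $\mathbb E^bW_{t+1}^2\le C$, the Cauchy–Schwarz inequality gives $D[|e|]\le\omega\sqrt C\|e\|$ for every function $e$.

Telescoping in $t$ gives $J(\pi)-\rho V_k=D[Q_k^\circ-V_k]$. Therefore

$$J(\pi)-\rho V_k\le D[Q_k-\pi_kQ_k]+D[V_{k+1}-V_k]+\omega\sqrt C\varepsilon.\tag{6}$$

Next, apply Lemma 7 at each history, with $\kappa=\kappa_t$, $p=\pi_k(\cdot|S_t)$, $u=U_k(S_t,\cdot)$, and $q$ the action distribution of $\pi$. Since $z_{k+1}\le\pi_kU_k$, we obtain

$$D[T_k-\pi_kT_k]\le D[\kappa_{t+1}Y_k^2-\kappa_tz_{k+1}^2].$$

Jensen's inequality gives $Y_k^2\le1-\gamma+\gamma P(z_k^2)+2Z|Y_k-Y_k^\circ|$. Telescoping in $t$ gives $D[\gamma\kappa_{t+1}P(z_k^2)-\kappa_tz_k^2]=-\rho(z_k^2)$. Thus

$$D[T_k-\pi_kT_k]\le2-\rho(z_k^2)+D[\kappa_t(z_k^2-z_{k+1}^2)]+4Z^2\omega\sqrt C\varepsilon.\tag{7}$$

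At every state, Hoeffding's lemma gives $\log\sum_ab\,e^{\beta\Psi_K}\le\beta\sum_{k<K}\pi_kG_k+K\beta^2R^2/8$. Consequently, for every state and action,

$$\sum_{k<K}(G_k-\pi_kG_k)\le\beta^{-1}\log(1/b_{\min})+K\beta R^2/8.\tag{8}$$

Add $\delta$ times (7) to (6), and average over $k<K$. The differences in $k$ telescope, with $D[V_K-V_0]\le2\omega$ and $z_0^2-z_K^2\le0$. By (8),

$$J(\pi)-\frac1K\sum_{k<K}c_k\le2\delta+\frac\omega K\Big(2+\frac{\log(1/b_{\min})}\beta\Big)+\frac{\omega\beta R^2}8+\Big(1+\frac{64}\delta\Big)\omega\sqrt C\varepsilon.$$

The last three terms are at most $\delta/2$, $\delta/16$, and, by (4), $\delta/4$. So $\max_kc_k\ge J(\pi)-3\delta$. Taking the supremum over the original policy proves the lemma. ∎

**Lemma 9.** $J(\pi_k)\ge c_k-3\delta$ for every $k<K$.

*Proof.* Let $\sigma$ follow $\pi_{k-1},\dots,\pi_0$ in its first $k$ steps, and $\pi_0$ afterwards. In this proof, $W_t$ is the likelihood ratio of $\sigma$. Let $v_t,q_t\ge-1$ be the normalized expected returns of $\sigma$ from time $t$, given $S_t$ and $(S_t,A_t)$ respectively. With $i=k-t$, define

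$$\begin{aligned}
\Phi_t&:=V_i(S_t)-\delta W_t^\eta z_i(S_t)-\delta/W_t &&(t\le k),\\
\Phi_t'&:=Q_{i-1}(S_t,A_t)-\delta W_{t+1}^\eta Y_{i-1}(S_t,A_t)-\delta/W_{t+1}&&(t<k).
\end{aligned}$$

Fix $t<k$ and condition on the history up to $S_t$.

- Suppose $z_i(S_t)=Z$. Either $W_t\le\delta/2$, or $W_t^\eta\ge(\delta/2)^\eta\ge1/2$. In both cases $\Phi_t\le-1\le v_t$.
- Otherwise the cap is inactive, and $\Phi_t-v_t$ is the conditional expectation of $\Phi_t'-q_t$. Here we use that $1/W_t$ is a martingale under $\sigma$.

Now condition also on $A_t$.

- If $W_{t+1}>M$, then $\delta W_{t+1}^\eta>2$, so $\Phi_t'\le-1\le q_t$.
- Otherwise, $\Phi_t'-q_t$ is at most $e_{i-1}(S_t,A_t)$ plus $\gamma$ times the conditional expectation of $\Phi_{t+1}-v_{t+1}$. Here $e_j:=|Q_j-Q_j^\circ|+2|Y_j-Y_j^\circ|$, so $\|e_j\|\le9\varepsilon/\delta$.

Taking positive parts and iterating until $\Phi_k\le-1$, we obtain

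$$\mathbb E(\Phi_0-v_0)_+\le\sum_{t<k}\gamma^t\,\mathbb E^b\big[W_{t+1}\mathbf 1\{W_{t+1}\le M\}\,e_{k-t-1}(S_t,A_t)\big].$$

For any $e$, we have $\mathbb E^be(S_t,A_t)^2\le\omega\gamma^{-t}\|e\|^2$. By Cauchy–Schwarz and $\sum_t\gamma^{t/2}\le2\omega$, the right side is at most $18\omega^{3/2}\sqrt M\varepsilon/\delta$, which is at most $\delta$ by (4). Since $z_k\le z_k^2$, it follows that $J(\sigma)\ge c_k-2\delta$.

Finally, $\pi_{j+1}\ge e^{-\beta R}\pi_j$, so consecutive policies are within $\beta R$ in total variation at each state. At time $t$, $\sigma$ is therefore within $(t+1)\beta R$ of $\pi_k$. Normalized action values lie in $[-1,1]$, so the performance difference identity gives

$$|J(\sigma)-J(\pi_k)|\le2\beta R\sum_t(t+1)\gamma^t=2\beta R\omega^2\le\delta.\qquad∎$$

Lemmas 8 and 9 prove Theorem 2. ∎

### C Proof of Theorem 3

#### C.1 Hiding a component of the state

Consider a *latent MDP* on $\mathcal X\times\mathcal Y$ whose rewards depend only on $x$, whose initial $x$ is fixed, and whose initial $y$ is uniform. Call a stationary policy *blind* if it depends only on $x$. Let $J_{\rm blind}$ be the best return of a blind policy.

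An *$N$-fold copy* gives each $x$ a fixed set of $|\mathcal Y|N$ labels, partitioned into cells $(x,y)$ of size $N$. The labels are the states. Each transition makes a latent step and then draws a uniform label in the new cell. Latent policies keep their returns, likelihood ratios, and frequency ratios in a copy, and the optimal return is unchanged.

**Lemma 10.** *Suppose that, outside a set $\mathcal B$ of latent states of $\nu$-mass at most $\mu$, the next $x$ has a law $P_0(\cdot|x,a)$ that does not depend on $y$. Let $\varepsilon>2\sqrt\mu$ and $\zeta>0$. For every ADP algorithm with a stationary output, there are a copy and errors of level $\varepsilon$ such that $\mathbb EJ(\hat\pi)\le J_{\rm blind}+\zeta$. This holds even if the algorithm observes a number of transitions bounded independently of $N$.*

*Proof.* Choose the partitions uniformly at random. Neither $r$ nor $\rho$ depends on them. For a function $f$, let $\bar f(x)$ be its average over the labels of $x$, and $\bar f(x,y)$ its average over a cell. Put $\Delta(f):=\max_{x,y}|\bar f(x,y)-\bar f(x)|$.

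Give the algorithm $\hat r=r$. At every label of $x$, answer

$$\hat Pf=\sum_{x'}P_0(x'|x,a)\bar f(x').$$

Then $|\hat Pf-Pf|\le2\cdot\mathbf 1_{\mathcal B}+\Delta(f)$, so $\|\hat Pf-Pf\|\le2\sqrt\mu+\Delta(f)$.

These answers do not depend on the partitions. Hence all requests and the output are determined by the algorithm's random seed and the observed transitions. Condition on these and on the cells of the observed labels. Since all cells have equal size, the partitions remain uniform among those consistent with the observed labels.

Up to $O(1/N)$, each cell average is then the mean of a sample drawn without replacement. By Chebyshev's inequality, $\Delta(f)\to0$ in probability as $N\to\infty$, at a rate uniform over $f$ with values in $[-1,1]$. We apply this to the boundedly many requests and to the functions $\hat\pi(a|\cdot)$.

Thus, with probability $1-o(1)$, every answer has error at most $\varepsilon$, and the cell averages of $\hat\pi$ are within $o(1)$ of a blind policy. Labels are drawn afresh at each step, so $J(\hat\pi)$ is the return of the cell-averaged policy. On this event it is at most $J_{\rm blind}+o(1)$.

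Replace any answer whose error would exceed $\varepsilon$ by the exact $Pf$. This changes the run with probability $o(1)$. For large $N$, the claimed bound holds on average over the partitions, and hence for one of them. ∎

#### C.2 The corridor

Fix integers $n\ge64$ and $j\ge1$, and assume $\omega\ge n^2$. Put $m:=jn$ and $g:=2^{-68j}/n^2$.

The set $\mathcal X$ consists of *start*, the positions $0,\dots,2n-1$, and *win*, *lose*, *quit*. The actions are *forward* and *back*. The kernel $P_0$ is as follows.

- *Start* leads to position 0.
- At positions $1,\dots,2n-1$, either action leads to *lose* with probability $g$. Otherwise, and always at position 0, the action has the effect below.
- *Forward* moves from $x$ to $x+1$ if $x<2n-1$. At $2n-1$ it completes a *lap*, which leads to *win* with probability $8ng$ and otherwise to position $n$.
- *Back* leads from 0 to *quit*, from $x\in\{1,\dots,n\}$ to $x-1$, and from $x>n$ to *lose*.

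The hidden component $y\in\{0,\dots,m\}$ is set to 0 on leaving *start* and counts the laps. The latent MDP follows $P_0$, except that at positions with $y=m$ both actions lead to *lose*.

Under $b$, each entry into position $n+1$ gives a lap with probability at most $2^{-(n-1)}$ and otherwise ends in *lose*. Lemma 10 therefore applies with

$$\mu=2^{-jn(n-1)}.\tag{9}$$

We read discounting as termination with probability $1-\gamma$ before each transition. Then $J=\mathbb P(\text{reach win})-\mathbb P(\text{reach lose})$.

*The comparator.* While $y=0$, go forward with probability $p:=\min\{1,C2^{-3n-1}\}$ at position 0, and with probability 1 at the other positions. When $y\ge1$, go back. Follow $b$ outside the positions.

This stationary policy makes at most $3n+1$ non-uniform decisions, so its ratio is at most $\max\{2,p2^{3n+1}\}\le C$. It is exposed to the probability $g$ at most $3n$ times. Hence

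$$J_C\ge\gamma p\big(8ng\,\gamma^{2n}(1-g)^{2n}-3ng\big)\ge png=p\,2^{-68j}/n.\tag{10}$$

**Lemma 11.** $J_{\rm blind}\le0$.

*Proof.* Fix a blind policy and start at position 0, which only removes a factor $\gamma$ from $J$. Consider first the terminated chain under $P_0$, without the counter. Let $u$ be the probability of at least one lap. We may assume $u>0$, since otherwise *win* is never reached. By the Markov property, the probability of at least $i$ laps is $u\lambda^{i-1}$ for some $\lambda<1$.

*Case 1: $\lambda\ge1-32/n$.* In the latent MDP, the probability of *win* is at most $8ng\,mu=8j2^{-68j}u$. Using $1-x\ge4^{-x}$ on $[0,1/2]$, the probability of *lose* is at least

$$u\lambda^{m-1}(1-8ng)\gamma\ge2^{-64j-1}u.$$

Since $16j\le16^j$, we get $J\le0$.

*Case 2: $\lambda<1-32/n$.* The counter only replaces the continuation after lap $m$ by the worst possible one. So it suffices to show $p_+\le p_-$, where $p_+$ and $p_-$ are the probabilities of *win* and *lose* under $P_0$. Let $T$ be the expected number of visits to positions $1,\dots,2n-1$. Then

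$$p_+=\frac{8ng\,u}{1-\lambda}\le\frac{gn^2u}4,\qquad p_-\ge\gamma gT.\tag{11}$$

Let $X$ be the expected number of crossings from position $n$ to position 0. We claim that $T\ge n^2X$.

For $0\le i<n$, let $f_i$ and $\ell_i$ be the expected numbers of moves $i\to i+1$ and $i+1\to i$. The chain starts at 0, so $f_i\ge\ell_i$. Let $h(i)$ be the probability of reaching 0 from $i$ without visiting $n$, so that $h(0)=1$ and $h(n)=0$. A position $0<i<n$ is visited $f_{i-1}+\ell_i$ times in expectation. Multiplying the one-step equation for $h(i)$ by this number gives

$$(f_{i-1}+\ell_i)h(i)=f_ih(i+1)+\ell_{i-1}h(i-1).$$

Thus $\ell_ih(i)-f_ih(i+1)$ does not depend on $i$. At $i=n-1$ it equals $\ell_{n-1}h(n-1)=X$. Hence $X\le\ell_i(h(i)-h(i+1))$ for all $i$. If $X>0$, summing gives $\sum_i1/\ell_i\le1/X$. By Cauchy–Schwarz, $T\ge\sum_i\ell_i\ge n^2X$, as claimed.

A trajectory that contains a lap must reach *win*, reach *lose*, terminate at one of the positions $1,\dots,2n-1$, or cross from $n$ to 0. Therefore

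$$u\le p_++p_-+\frac T\omega+X\le p_++p_-+\frac{2p_-}{\gamma gn^2}.$$

If $p_-\le p_+$, then (11) gives $u\le u\,(gn^2/2+1/(2\gamma))<u$, a contradiction. ∎

#### C.3 Choice of parameters

Take $\delta_0:=2^{-800}$ and

$$n:=\Big\lfloor\tfrac13\big(\log_2C+\tfrac14\log_2(1/\delta)-1\big)\Big\rfloor,\qquad j:=\Big\lfloor\tfrac1{272}\log_2(1/\delta)\Big\rfloor.$$

Then $j\ge1$, $64\le n\le L\le\delta^{-1/4}$, and $\omega\ge n^2$. Both $p$ and $2^{-68j}$ are at least $\delta^{1/4}$. By (10), $J_C\ge\delta^{3/4}>2\delta$.

Since $n=\Omega(L)$ and $j=\Omega(\log(1/\delta))$, (9) gives $2\sqrt\mu<\delta^{cL^2}$ for a universal $c>0$. Lemma 10 with $\zeta=\delta$ and Lemma 11 give $\mathbb EJ(\hat\pi)\le\delta$. ∎

### D Proof of Theorem 4

**(a)** Divide $[0,C]$ into $\lceil4C\omega/\delta\rceil$ equal intervals, of length $h\le\delta/(4\omega)$. Let $K:=\lceil4\omega/\delta\rceil$. We construct functions $F_k(s,w)$ that are 1-Lipschitz in $w\in[0,C]$ and vanish at $w=0$, starting from $F_0=0$.

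Let $f_{k,u}(s)\in[-1,1]$ be the slope of the chord of $F_k(s,\cdot)$ over the interval containing $u$. With one backup per interval, compute

$$H_k(s,a,w):=\int_0^w\big[(1-\gamma)\hat r+\gamma\hat Pf_{k,u}\big](s,a)\,du,$$

$$F_{k+1}(s,w):=\max\Big\{\sum_ab(a|s)H_k(s,a,w_a):\ w_a\in[0,C],\ \sum_ab(a|s)w_a=w\Big\}.$$

Each $H_k(s,a,\cdot)$ is 1-Lipschitz. A feasible vector for $w$ can be made feasible for $w'$ by moving all coordinates in one direction. Hence $F_{k+1}$ is 1-Lipschitz. Linear interpolation changes $F_k$ by at most $h$, so

$$\big|H_k(\cdot,w)-(1-\gamma)wr-\gamma PF_k(\cdot,w)\big|\le h+\int_0^w|e_{k,u}|\,du,\qquad\|e_{k,u}\|\le\varepsilon.\tag{12}$$

Define a policy $\sigma_k$ as follows. At time $t<k$, take a maximizer $(w_a)$ for $F_{k-t}(S_t,W_t)$ and play $a$ with probability $b(a|S_t)w_a/W_t$. If $t\ge k$ or $W_t=0$, follow $b$. The algorithm returns $\sigma_k$ with $k$ uniform in $\{1,\dots,K\}$.

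For any $C$-covered $\pi$ and $t<k$,

$$F_{k-t}(S_t,W_t)\ge\mathbb E^b\big[H_{k-t-1}(S_t,A_t,W_{t+1})\mid S_0,A_0,\dots,S_t\big],$$

with equality for $\sigma_k$. Markov's inequality gives $\mathbb P^b(W_{t+1}>u)\le1/u$. By Cauchy–Schwarz, the expected discounted sum of the integrals in (12) is therefore at most

$$E_k:=\int_0^Cu^{-1/2}\sum_{t<k}\gamma^t\big(\mathbb E^be_{k-t-1,u}(S_t,A_t)^2\big)^{1/2}du.$$

Telescoping in $t$ shows that both $J(\pi)-\rho F_k(\cdot,1)$ and $\rho F_k(\cdot,1)-J(\sigma_k)$ are at most $E_k+\omega h+\gamma^k$.

For fixed $i$ and $u$, Cauchy–Schwarz gives $\sum_t\gamma^t(\mathbb E^be_{i,u}(S_t,A_t)^2)^{1/2}\le\omega\varepsilon$. Grouping terms by $i=k-t-1$, the average of $E_k$ over $k$ is at most $2\sqrt C\omega\varepsilon$. The expected loss is at most

$$4\omega\sqrt C\varepsilon+2\omega h+2\omega/K\le4\omega\sqrt C\varepsilon+\delta.$$

**(b)** Let $n:=\lfloor\log_2C\rfloor$ and $p:=\min\{1/\omega,\varepsilon\sqrt C/4\}$. The first $n-1$ decisions form a lock whose wrong actions lead to *quit*. The $n$-th decision chooses between two states. Each of them loops with probability $1-p$. Otherwise one moves to *win* and the other to *lose*. Exchanging the two gives a second MDP.

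In both MDPs, answer all backups as if $p=0$. The two states have $\nu$-mass at most $2^{1-n}\le4/C$, so the errors are at most $4p/\sqrt C\le\varepsilon$. The output has the same distribution in both MDPs, and the two returns of any policy sum to zero. In each MDP,

$$J_C\ge\frac{\gamma^{n+1}p}{1-\gamma+\gamma p}\ge\frac{p\omega}4\ge\frac{\min\{1,\omega\sqrt C\varepsilon\}}{16}.\qquad∎$$

### E Proof of Proposition 6

The set $\mathcal X$ consists of *start*, a *root*, two locks of $n$ states each, and the three absorbing states. The hidden component $y\in\{0,1,2\}$ names a poisoned lock, with 0 meaning none.

From *start*, move to the root with $y=1$ or $y=2$, each with probability $1/4$. Otherwise move to a uniformly random lock state with $y=0$. At the root, action $i$ enters lock $i$ and resets $y$ to 0 unless $y=i$. In a lock, one action advances and the other leads to *quit*. Advancing from the last state leads to *lose* if the lock is poisoned, and to *win* otherwise.

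The next $x$ depends on $y$ only at the last state of a poisoned lock. So Lemma 10 applies with $\mu=2^{-n}$. A blind policy earns zero from the root, since the lock it chooses is poisoned with probability $1/2$. Thus

$$J(\pi^*)-J_{\rm blind}\ge\gamma^{n+2}/2\ge1/4,$$

and we take $\zeta=1/20$.

It remains to check coverage. Under $b$, each lock state with $y=0$ is occupied at time 1 with probability $1/(4n)$, and *win* is occupied from time 2 with probability at least $1/(4n)$. An optimal policy visits only *start*, the root, these lock states, and *win*. It visits each lock state at most once, and it reaches neither a lock state nor *win* before the times just given. Including a factor 2 for the action, all frequency ratios are at most $8n$. ∎
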